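# Monotone Hierarchies of Lévy Processes and the Cost of Not Knowing the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the beta distributions in the hierarchical beta process of [19] can be left unspecified, at a cost whose exponent stops growing at depth three. Call a hierarchy *monotone* if each level has one kernel, under which a feature that is more frequent in a parent is stochastically more frequent in its children. For any tree of depth $d$ with $n$ documents we construct a predictor that competes, on every corpus, with the best monotone hierarchy chosen in hindsight. On a corpus of $T$ tokens its excess log loss is at most $T^{1/2}$ for $d=2$ and $T^{2/3}$ for every $d\ge3$, up to factors $(\log nT)^{O(d)}$. Both exponents are optimal in the worst case over trees, and without monotonicity no exponent below one is possible. We also give an explicit prior whose expected regret, on data from a monotone hierarchy, has exponent $2/3$ and is linear in the depth, and we apply it to document classification. We do not provide efficient algorithms.

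## 1 Introduction

Feature models describe an object, such as a document, by the finite set of features that it possesses. The *Indian buffet process* [8] does so without bounding the number of features, and Thibaux and Jordan [19] identified its de Finetti measure as the beta process. They then stacked beta processes along a tree of topics. A word has a baseline frequency $b$, each topic draws its own frequency from $\mathrm{Beta}(cb,c(1-b))$, subtopics repeat this step, and documents are Bernoulli draws. A topic with two documents can thus borrow from a topic with a hundred.

This construction combines an architecture with a family of distributions. The architecture says that features are independent, that one number passes from parent to child, and that raising it in the parent raises it in the child. The beta family is chosen for conjugacy, and the choice can cost a constant per token however its parameters are tuned (Sec. 10.2). Later work has substituted other families [11, 15, 18]. We ask whether a family has to be chosen at all.

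For partitions of a single sample the answer is known. One predictor competes with all exchangeable partitions [13], with regret $n^{1/3}$ up to logarithms [1], although the usual nonparametric Bayesian predictors do not [16]. There are related guarantees for estimating a single distribution [10, 14] and for empirical Bayes with one unknown prior [3]. A hierarchy is harder, because each level adds an unknown conditional distribution between two unobserved variables. Laws of random measures can already be learned more slowly than any polynomial rate [4]. One might therefore expect the exponent to deteriorate with every level. We show that the order built into the architecture prevents this.

The paper makes three contributions.

1. In Secs. 3–5 we construct a predictor that is nearly as good as the best monotone hierarchy on every corpus. Nothing is assumed about how the corpus was produced, the size of the vocabulary, or the balance of the tree. The regret exponent is $1/2$ at depth two and $2/3$ at all greater depths.
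2. In Sec. 6 we define the *finite-state buffet*, a single prior for all trees of a given depth. It attains the exponent $2/3$ in expectation on data from a monotone hierarchy. We apply it to classification in Sec. 8.
3. In Sec. 7 we show that both exponents are optimal, and that the regret becomes nearly linear if monotonicity is dropped.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, except where $c$ is a beta parameter.

## 2 Monotone hierarchies

Fix a finite rooted tree whose $n$ leaves, the *documents*, are all at depth $d\ge2$. The *level* of a node is its height, so documents have level $0$ and the root has level $d$. Let $n_v$ be the number of documents at or below $v$.

**Definition.** A Markov kernel $K$ on $[0,1]$ is *monotone* if $K(b,\cdot)$ has mean $b$ and $K(b,[t,1])$ is nondecreasing in $b$ for every $t$. A *monotone hierarchy* $\theta$ consists of monotone kernels $K_2,\dots,K_d$ and a Lévy measure $\nu$ on $(0,1]$ with $\gamma=\int b\,\nu(db)<\infty$.

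Features are the points of a Poisson process with intensity $\nu$, each point being the feature's *weight* at the root. If a node of level $\ell$ has weight $b$, its children draw independent weights from $K_\ell(b,\cdot)$. Here $K_1(b,\cdot)=\mathrm{Ber}(b)$, and a document has the feature if its weight is $1$. Thus $\gamma$ is the expected number of features in a document.

**Examples.** The kernel $\mathrm{Beta}(cb,c(1-b))$ has mean $b$ and a monotone likelihood ratio. So the hierarchical beta process, with a continuous base measure and one concentration parameter per level, is monotone.

The condition on the mean is only a choice of scale. Suppose that nodes carry real states, that the kernels are stochastically increasing [6], and that the probability of presence in a document increases with the state. Replace each state by the conditional probability $b$ that a given document below has the feature. The new kernel is well defined, since stochastically ordered laws with equal means coincide. It extends to $[0,1]$ by limits and linear interpolation. This covers, for instance, a child's state given by a subordinator run for a time equal to its parent's state, as in [11].

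**Likelihood.** The *column* of a feature is the set of documents that have it. Let $P_v(\cdot|b)$ be the law of the part of the column below $v$ when $v$ has weight $b$. If $v$ has level $\ell$ and children $w$, then

$$P_v(z|b)=\prod_w F_w(z_w|b),\qquad F_w(\cdot|b)=\int P_w(\cdot|t)\,K_\ell(b,dt), \tag{1}$$

where $z_w$ is the part of $z$ below $w$.

A *corpus* $X$ records the number $X_z$ of features with each nonempty column $z$. It has $T=\sum_z|z|X_z$ *tokens*. Its probability is

$$P_\theta(X)=e^{-|\alpha|}\prod_{z\ne\emptyset}\frac{\alpha(z)^{X_z}}{X_z!},\qquad \alpha(z)=\int P_{\rm root}(z|b)\,\nu(db), \tag{2}$$

where $|\alpha|=\sum_{z\neq\emptyset}\alpha(z)$ lies between $\gamma$ and $\gamma n$.

**Coupling.** Generate each weight by applying the quantile function of the kernel to a uniform variable attached to the node. With the same uniform variables, weights $b\le b'$ at $v$ produce nested columns. Their difference has expected size $n_v(b'-b)$.

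**Theorem 1.** *For every tree there is a probability distribution $Q$ on corpora such that every corpus $X$ with $T\ge1$ tokens satisfies*

$$\sup_\theta\,\log\frac{P_\theta(X)}{Q(X)}\le\begin{cases}C\,T^{1/2}\log^4(2nT), & d=2,\\[2pt] T^{2/3}\,\big(C\log(2nT)\big)^d, & d\ge3,\end{cases}$$

*where the supremum is over all monotone hierarchies.*

If the documents are read in any fixed order, the left side is the total excess log loss of the conditional distributions of $Q$. The bound also holds against any mixture of monotone hierarchies, so it covers priors on hyperparameters.

## 3 Narrow families

A standard way to bound this kind of regret is to divide the models into classes and replace each class by its upper envelope; see [17], and [5] for related entropy bounds. In a hierarchy the excess masses of the envelopes multiply over the children of a node, and so become exponentially large. We avoid this by discounting each token. Discounting removes mass from every law, and we keep the excess of an envelope below a fraction of the mass removed.

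Fix $T\ge1$ and $\kappa\in(0,1]$, and set

$$M=2nT,\qquad \tau=M^{-20},\qquad L=\lceil\log(1+1/\tau)\rceil .$$

For a function $f$ on the sets of documents below $v$, let $\|f\|=\sum_ze^{-\kappa|z|}|f(z)|$. The *slack* of a probability law $F$ at $v$ is

$$g(F)=1-\|F\|+n_v\tau\in[\tau,2].$$

It is affine in $F$. By the coupling, $g(P_v(\cdot|b))$ is nondecreasing in $b$.

**Definition.** The *width* of a family $\mathcal F$ of laws is $\|\sup\mathcal F-\inf\mathcal F\|$, with the supremum and infimum taken pointwise. The family is *$\rho$-narrow* if its width is at most $\rho\,g(F)$ for every $F\in\mathcal F$.

If consecutive families in a finite sequence have a member in common, the width of their union is at most the sum of their widths. Indeed, at each $z$ their ranges lie in overlapping intervals. We call this the *chain bound*. The next two lemmas handle the two operations in Eq. (1).

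**Lemma 1 (products).** *Let $\rho\le1$, and let $\mathcal F_w$ be $\rho$-narrow for each child $w$ of $v$. Then the family of products $\bigotimes_wF_w$, with $F_w\in\mathcal F_w$, is $2\rho$-narrow.*

*Proof.* Fix a member $F=\bigotimes_wF_w$. Write $a_w=\|F_w\|$, $g_w=g(F_w)$ and $l_w=\|\inf\mathcal F_w\|\le a_w$. The norm is multiplicative, so the width is at most

$$\prod_w(l_w+\rho g_w)-\prod_wl_w\le\prod_w(a_w+\rho g_w)-\prod_wa_w\le\rho\Big[\prod_w(a_w+g_w)-\prod_wa_w\Big].$$

Both inequalities follow by expanding the products. Now $a_w+g_w=1+n_w\tau$, so the bracket is at most $1+2n_v\tau-\|F\|\le2g(F)$. ∎

**Lemma 2 (mixtures).** *Let $\mathcal P_0,\dots,\mathcal P_{k-1}$ be $\rho$-narrow families at one node, consecutive ones having a common member. Let $G_j^-\le G_j^+$, $0\le j\le k$, be nonincreasing sequences with $G_0^\pm=1$, $G_k^\pm=0$ and*

$$\sum_j s_j\le3,\qquad s_j=\log\frac{G_j^++\tau}{G_j^-+\tau}.$$

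*Suppose that each member of a family $\mathcal F$ can be written $F=\int P_t\,K(dt)$, with $K$ a probability measure on $[0,1]$, so that for some points $0=t_0\le\dots\le t_k=1$:*

- *$g(P_t)$ is nondecreasing in $t$;*
- *$P_t\in\mathcal P_j$ for $t\in[t_j,t_{j+1}]$;*
- *$K([t_j,1])\in[G_j^-,G_j^+]$ for $0<j<k$.*

*Here $P_t$, $K$ and the $t_j$ may depend on $F$. Then $\mathcal F$ is $127\rho$-narrow.*

*Proof.* For $u\in(0,1]$ the set $J(u)=\{j:G^-_{j+1}<u\le G_j^+\}$ is an interval of integers. Given $F$, put $G_j=K([t_j,1])$ for $j<k$ and $G_k=0$. The index $j$ with $G_{j+1}<u\le G_j$ belongs to $J(u)$. Hence every member of $\mathcal F$ lies between

$$\int_0^1\min_{j\in J(u)}\inf\mathcal P_j\,du\quad\text{and}\quad\int_0^1\max_{j\in J(u)}\sup\mathcal P_j\,du .$$

By the chain bound, the width of $\mathcal F$ is at most $\sum_j(G_j^+-G_{j+1}^-)\,\mathrm{width}(\mathcal P_j)$.

Now fix $F$, and write $g_j=g(P_{t_j})$ and $\delta_j=G_j^+-G_j^-$. Since $g_j$ is nondecreasing, the width is at most

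$$\rho\sum_j(G_j-G_{j+1}+\delta_j+\delta_{j+1})\,g_j\le\rho\,g(F)+2\rho\sum_j\delta_jg_j .$$

Since $s_j\le3$, we have $\delta_j=(G_j^-+\tau)(e^{s_j}-1)\le7s_j(G_j+\tau)$. Monotonicity gives $g_jG_j\le g(F)$, and also $g_j\tau\le2\tau\le2g(F)$. Therefore $\sum_j\delta_jg_j\le63\,g(F)$. ∎

Each lemma loses only a constant factor, whatever the number of children or of families. This is why the depth will not enter the exponent.

## 4 Connection to prediction

Call a hierarchy *continuous* if each $K_\ell(b,\cdot)$ is continuous in $b$ in total variation. By Sec. 10.1, restricting to these hierarchies does not change $\sup_\theta P_\theta(X)$. We make this restriction in this section and the next.

**Definition.** A *code* with $N$ cells and length $R$ assigns to each hierarchy a *word* from a set of size at most $e^R$. At each level $1\le\ell\le d$ it also assigns to the hierarchy a division of $[0,1]$ into consecutive closed intervals, called *cells*. Cells may be degenerate. Their number is at most $N$ and is determined by the word.

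For a given word and a node $w$ of level $\ell-1$, let $\mathcal F_w(i)$ be the family of all laws $F_w(\cdot|b)$, where the hierarchy has that word and $b$ lies in its $i$th cell at level $\ell$. We require every $\mathcal F_w(i)$ to be $1$-narrow.

**Proposition 1.** *Suppose there is such a code, with $N,d\le M$. Then there is a distribution $Q_T$ such that, for all $\theta$ and all corpora $X$ with $T$ tokens,*

$$\log\frac{P_\theta(X)}{Q_T(X)}\le\kappa T+R+CdNL .$$

The proof occupies the rest of this section. There are at most $(2n)^T$ corpora with $T$ tokens, since we can list the tokens column by column and mark where the columns end. We give half the mass of $Q_T$ to the uniform law on these corpora. If $|\alpha|>2M$, then $|\alpha|\ge2T\log(4n)$ and

$$P_\theta(X)\le P\big(\mathrm{Poi}(|\alpha|)\le T\big)\le2^Te^{-|\alpha|/2}\le(2n)^{-T}.$$

We may therefore assume that $\gamma\le|\alpha|\le2M$.

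The Lévy measure may have infinite mass, so small weights need separate treatment. Let $\xi=M^{-10}$, and define measures on $(0,1]$ by

$$\mu_d=\nu,\qquad\mu_{\ell-1}=\int_{(0,\xi]}K_\ell(b,\cdot)\,\mu_\ell(db). \tag{3}$$

Thus $\mu_\ell$ is the intensity of weights at a node of level $\ell$ whose strict ancestors all have weight at most $\xi$. In particular $\int b\,d\mu_\ell\le\gamma$. For $v$ of level $\ell$ and $z\ne\emptyset$ let $\alpha_v(z)=\int P_v(z|b)\,\mu_\ell(db)$, so that $\alpha_{\rm root}=\alpha$.

### 4.1 The large weights

Assign each shared endpoint to one of its cells. Let $m_{\ell,i}$ be the $\mu_\ell$-mass of the part of cell $i$ above $\xi$, rounded up to a multiple of $\xi$. Let $m_0$ be $\mu_0(\{1\})$, rounded in the same way. The unrounded masses are at most $\gamma/\xi$, so appending these numbers to the word adds at most $CdNL$ to its length.

Let $U_{w,i}=\sup\mathcal F_w(i)$. Narrowness gives $\|U_{w,i}\|\le1+n_w\tau$. For $z\neq\emptyset$ define

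$$D_v(z)=\sum_im_{\ell,i}\prod_wU_{w,i}(z_w),$$

with $D_v(\{v\})=m_0$ if $v$ is a document. Then $D_v$ dominates the contribution of $b>\xi$ to $\alpha_v$. Let $a_v$ be the total mass of that contribution.

The product in the $i$th term has norm at most $1+2n\tau$. Its value at $\emptyset$ is at least $P_v(\emptyset|b)$ for every $b$ in the cell. Its norm on nonempty sets is therefore at most $1-P_v(\emptyset|b)+2n\tau$. Integrating over the cells,

$$\|D_v\|\le a_v+2n\tau\gamma/\xi+2N\xi\le a_v+3M^{-8}. \tag{4}$$

### 4.2 The small weights

Let $V_w$ be the supremum of $F_w(\cdot|b)$ over $b\le\xi$ and over all hierarchies with the given word. These laws lie in an initial sequence of the families $\mathcal F_w(i)$, each of which has a member with $b\le\xi$. Such a member has slack at most $n_w(\xi+\tau)$. The chain bound gives $\|V_w\|\le1+2Nn_w\xi$.

Set $W_v=D_v$ for documents. For other nodes and $z\ne\emptyset$, set

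$$W_v(z)=D_v(z)+\sum_{w:\,z_w\ne\emptyset}W_w(z_w)\prod_{w'\ne w}V_{w'}(z_{w'}).$$

We claim that $\alpha_v\le W_v$. In the contribution of $b\le\xi$ to $\alpha_v(z)$, choose a child $w$ with $z_w\ne\emptyset$ and bound the other factors of Eq. (1) by $V_{w'}$. By Eq. (3) the remaining integral is $\alpha_w(z_w)$. The claim follows by induction.

The definition of $W_v$ gives

$$\|W_v\|\le\|D_v\|+e^{2Nn\xi}\sum_w\|W_w\|.$$

In the other direction, among the weights $b\le\xi$ we count only the columns that meet exactly one child. This gives

$$|\alpha_v|\ge a_v+(1-n\xi)\sum_w|\alpha_w|.$$

We iterate both inequalities over the $d$ levels. The tree has at most $M^2$ nodes, so Eq. (4) yields

$$\|W_{\rm root}\|\le e^{M^{-7}}\Big(\frac{|\alpha|}{1-M^{-8}}+3M^{-6}\Big)\le|\alpha|+1 .$$

Let $P_\beta$ be the law in Eq. (2) with intensity $\beta(z)=e^{-\kappa|z|}W_{\rm root}(z)$. It depends only on the extended word, and

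$$\frac{P_\theta(X)}{P_\beta(X)}=e^{|\beta|-|\alpha|}\prod_z\Big(\frac{\alpha(z)}{\beta(z)}\Big)^{X_z}\le e^{1+\kappa T}.$$

We give the other half of the mass of $Q_T$ to the uniform mixture of these laws. This proves Proposition 1. ∎

## 5 Codes for monotone hierarchies

We now construct the codes. Once $Q_T$ is available for every $T$, Theorem 1 follows with $Q=\sum_{T\ge0}Q_T/((T+1)(T+2))$, where $Q_0$ is concentrated on the empty corpus. This mixture adds at most $CL$ to the regret, and $L\le C\log(2nT)$.

### 5.1 The lowest level

Given $\rho\le1$, divide $[0,1]$ into $\lceil8L/(\kappa\rho)\rceil$ cells on each of which $\log(b+\tau)$ increases by at most $\kappa\rho/8$. For any $b$ in a cell, the cell has length at most $\kappa\rho(b+\tau)/4$. The width of the corresponding family of Bernoulli laws is at most twice that length. The slack of $\mathrm{Ber}(b)$ is

$$(1-e^{-\kappa})b+\tau\ge\kappa(b+\tau)/2.$$

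These families are therefore $\rho$-narrow. The cells are the same for all hierarchies and need no description.

### 5.2 Two levels

Let $d=2$, and use Sec. 5.1 with $\rho=1$ at level $1$. At the root we describe the kernel by its local moments, an idea used for single distributions in [9].

For each power of two $m\le2n$, consider the topics $w$ with $m/2<n_w\le m$. Put $H=\lceil\sqrt m\rceil$, $p_j=\sin^2(\pi j/2H)$ and $\Delta_j=p_{j+1}-p_j$. Then $m\Delta_j$ is within constant factors of $\min(j+1,H-j)$. Also $\Delta_j^2\le Cp_j(1-p_j)/m$ for $0<j<H$.

For complex $\zeta$ and $0<p<1$ we have $|\zeta|\le\mathrm{Re}\,\zeta+|\zeta-p|^2/(2p)$. Applying this also to $1-\zeta$ and $1-p$ gives

$$|\zeta|+|1-\zeta|\le1+\frac{|\zeta-p|^2}{2p(1-p)}.$$

Thus $|\zeta|+|1-\zeta|\le1+C/m$ when $|\zeta-p_j|\le2\Delta_j$. For $j=0$ this follows directly from $\Delta_0\le C/m$.

On this disc the polynomial $P_w(\cdot|\zeta)$ has $\ell^1$ norm $(|\zeta|+|1-\zeta|)^{n_w}\le C$. Cauchy's formula gives

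$$P_w(\cdot|p_j+u\Delta_j)=P_w(\cdot|p_j)+\sum_{r\ge1}f_{w,j,r}\,u^r,\qquad\|f_{w,j,r}\|\le C2^{-r}.$$

Let $p^*=p_J$ be the first grid point that is at least $\min(1,12L/(\kappa m))$. Then $p^*\le CL/(\kappa m)$. Let $u_j(p)$ be $(p-p_j)/\Delta_j$ clipped to $[0,1]$, and define

$$G_{m,j,r}(b)=\int u_j(p)^r\,K_2(b,dp).$$

These functions are continuous and nondecreasing, and they vanish at $b=0$. Telescoping over $j$, we get

$$F_w(\cdot|b)=\delta_\emptyset+\sum_{j<J}\ \sum_{r\le C_1L}f_{w,j,r}\,G_{m,j,r}(b)+\text{remainder}. \tag{5}$$

The remainder has two parts. The terms with $r>C_1L$ are dominated by a fixed function of norm at most $CH2^{-C_1L}$. If $p^*<1$, the error from replacing $p$ by $\min(p,p^*)$ is dominated by $\sup_{p\ge p^*}P_w(\cdot|p)$. Grouping sets by size, this function has norm at most

$$(n+1)e^{-\kappa n_wp^*/2}\le(n+1)\tau^3.$$

For a large enough constant $C_1$, the remainder is therefore dominated by a fixed function of norm at most $\tau/4$.

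Set $s_j=c_1\kappa m\Delta_j/L$, which is at most $1$ for a small enough constant $c_1$. For each function in Eq. (5), and for every $m$, place a cut where $\log(G_{m,j,r}+\tau)$ first reaches each of the values $\log\tau+s_j,\ \log\tau+2s_j,\dots$. These cuts define the cells. The word lists which function caused each cut, in order, with ties broken arbitrarily.

The word confines each function, on each cell, to a known interval. For any value $G$ in that interval, its length is at most $2s_j(G+\tau)$. Fix a member $F=F_w(\cdot|b)$ of $\mathcal F_w(i)$, and let

$$\bar p=\sum_{j<J}\Delta_jG_{m,j,1}(b)=\int\min(p,p^*)\,K_2(b,dp).$$

Since $G_{m,j,r}\le G_{m,j,1}$, Eq. (5) gives

$$\mathrm{width}\,\mathcal F_w(i)\le Cc_1\frac{\kappa m}{L}(\bar p+\tau p^*)+\frac\tau2 .$$

On the other hand $\kappa mp^*\le CL$, so

$$1-\|F\|\ge\int\big(1-e^{-\kappa m\min(p,p^*)/4}\big)K_2(b,dp)\ge c\,\frac{\kappa m}L\,\bar p .$$

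The families are therefore $1$-narrow if $c_1$ is small enough.

Each function causes at most $L/s_j$ cuts, and $\sum_j1/(m\Delta_j)\le CL$. There are at most $CL$ values of $r$ and of $m$. We may thus take $N=C_2L^5/\kappa$, with a constant $C_2\ge1$, and $R\le CNL$.

Choose $\kappa=C_2L^3/\sqrt T$. If $\kappa\le1$, then $N=L^2\sqrt T\le T$, and Proposition 1 gives regret $CL^3\sqrt T$. If $\kappa>1$, the uniform law already has regret at most $T\log(2n)\le CL^4\sqrt T$. This proves Theorem 1 for $d=2$.

### 5.3 Larger hierarchies

Let $d\ge3$ and $\rho_\ell=256^{\ell-d}$. At level $1$ use the $N_1\le256^dL/\kappa$ cells of Sec. 5.1 with $\rho=\rho_1$.

Suppose level $\ell-1$ has $k=N_{\ell-1}$ cells, with endpoints $t_0,\dots,t_k$. For $0<j<k$ put $G_j(b)=K_\ell(b,[t_j,1])$, and let

$$\psi(b)=\sum_{0<j<k}\log\big(G_j(b)+\tau\big).$$

This function is continuous and nondecreasing, and its total increase is at most $kL$. Divide $[0,1]$ into $N_\ell=kL$ cells on each of which it increases by at most $1$. The word records $\lfloor k\log(G_j(b)+\tau)\rfloor$ for every $j$ and every endpoint $b$ of the new cells.

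On each new cell, the word determines bounds $G_j^-\le G_j(b)\le G_j^+$, which we clip to $[0,1]$. They are nonincreasing in $j$. The sum of the $s_j$ in Lemma 2 is at most $3$: the increase of $\psi$ contributes at most $1$, and rounding at most $2$.

Fix a word, and suppose the families $\mathcal F$ attached to the cells of level $\ell-1$ are $\rho_{\ell-1}$-narrow. For a node $w$ of level $\ell-1$, let $\mathcal P_j$ consist of the laws $P_w(\cdot|t)$, where the hierarchy has that word and $t$ lies in its $j$th cell. By Lemma 1 these families are $2\rho_{\ell-1}$-narrow. Consecutive ones have a common member, because cells are closed. By Lemma 2 every $\mathcal F_w(i)$ is $254\rho_{\ell-1}$-narrow, and hence $\rho_\ell$-narrow.

By induction we have a code with

$$N=(256L)^d/\kappa,\qquad R\le CdN^2\log(N+2).$$

Choose $\kappa=(256L)^{2d/3}T^{-1/3}$. If $\kappa\le1$, then $N\le\sqrt T$ and $d\le T$, and Proposition 1 gives regret at most

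$$CdL\,(256L)^{2d/3}\,T^{2/3}.$$

If $\kappa>1$, the uniform law satisfies the same bound. Since $2d/3+1\le d$, this completes the proof of Theorem 1. ∎

The count $\kappa^{-2}$ agrees, up to logarithms, with the entropy of monotone functions of two variables [7]. Stochastically ordered kernels have also been estimated when their input and output are both observed [12]. Here both are hidden, and the lemmas of Sec. 3 replace those observations.

## 6 The finite-state buffet

The distribution $Q$ depends on the tree and need not come from a prior. We now give a prior that is consistent as topics and documents are added.

**Definition.** A *finite-state hierarchy* has $N$ states. At each node of level $\ell\ge1$, a $\mathrm{Poi}(\lambda_{\ell,s})$ number of new features is born in state $s$. A feature passes from a node to its children independently, by a transition matrix that depends only on the level. A document whose parent holds the feature in state $s$ has it with probability $e_s$. Each document also has $\mathrm{Poi}(\lambda_0)$ features of its own.

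The *finite-state buffet* $\Pi$ draws $N$ with probability $1/(N(N+1))$ and then draws all other parameters independently. The rows of the matrices are uniform on the simplex, the $e_s$ are uniform on $[0,1]$, and the rates have density $(1+\lambda)^{-2}$.

**Theorem 2.** *Let a tree have $n$ documents and depth $2\le d\le n$, and let $\gamma\ge1$. Every monotone hierarchy with $\int b\,d\nu\le\gamma$ satisfies*

$$\mathrm{KL}(P_\theta\,\|\,\Pi)\le Cd\,(\gamma n)^{2/3}\log^2(\gamma n).$$

*Proof.* We use the prior mass bound of [2]. For any set $A$ of parameters, Jensen's inequality gives

$$\mathrm{KL}(P_\theta\|\Pi)\le\sup_{\theta'\in A}\mathrm{KL}(P_\theta\|P_{\theta'})-\log\Pi(A). \tag{6}$$

For two laws of the form (2), the divergence is $\sum_z\alpha\log(\alpha/\alpha')+|\alpha'|-|\alpha|$.

*A reference model.* Put $t=\gamma n$, $\xi=t^{-2}$, $\eta=t^{-4}$ and $\delta=\frac12(t^{-1}\log^2t)^{1/3}$. Define $\mu_\ell$ by Eq. (3) with this $\xi$. The states are $0$ and the powers of $1-\delta$ in $[\delta\xi,1]$, so $N\le C\delta^{-1}\log t$. Rounding a weight $b$ down to a state lowers it by at most $\delta b+\delta\xi$.

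Births at level $\ell$ follow the restriction of $\mu_\ell$ to $(\xi,1]$, rounded down. A transition from $s$ draws from $K_\ell(s,\cdot)$ and rounds down. We take $e_s=s+(1-s)\eta$, which adds independent noise tokens with probability $\eta$. Finally we add $1$ to the birth rate of state $0$ at the root. Let $\tilde\alpha$ be the resulting intensity.

*Comparison with $\theta$.* For a feature of $\theta$, call $v$ an *entry node* if its weight exceeds $\xi$ and no strict ancestor's weight does. Every token lies at or below exactly one entry node. Hence, with $\ell$ the level of $v$,

$$\sum_vn_v\int_{b>\xi}b\,d\mu_\ell\le t,\qquad\sum_vn_v\,\mu_\ell((\xi,1])\le t^3.$$

Call a feature *split* if it has tokens under two entry nodes. The lowest common ancestor of two such tokens has weight at most $\xi$. For a given pair of documents this event has intensity at most $\gamma\xi$. The expected number of tokens in split features is therefore at most $n^2\gamma\xi\le1$.

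From each entry node, run the rounded chain without noise, using the uniform variables of the true chain. By monotonicity its column $y$ is contained in the true column. Starting from weight $b>\xi$, each of at most $d$ roundings lowers the mean by at most $2\delta b$. The expected number of tokens lost is thus at most $2d\delta t$.

Decompose $\alpha(z)$ into split features and unsplit features, the latter indexed by their entry node $v$ and rounded column $y$. The part indexed by $(v,y)$ is at most the reference intensity of births at $v$ with noiseless column $y$. Noise turns $y$ into $z$ with probability at least $\eta^{|z\setminus y|}(1-\eta)^n$. The split part is at most $1$, and we match it with the added root births, which have $y=\emptyset$. The log-sum inequality gives

$$\sum_z\alpha\log(\alpha/\tilde\alpha)\le(2d\delta t+1)\log(1/\eta)+2n\eta|\alpha| .$$

Nonempty noiseless columns have total intensity at most $|\alpha|+1$. Noise adds at most $\eta(t^3+n)\le1$. The divergence from $P_\theta$ to the reference model is therefore at most $Cd\,\delta t\log t$.

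*Prior mass.* Let $\epsilon=t^{-6}$. Let $A$ consist of the models with $N$ states in which:

- each row, and each pair $(e_s,1-e_s)$, equals $1-\epsilon$ times its reference value plus $\epsilon$ times a probability vector;
- each rate exceeds its reference value by between $0$ and $\epsilon$.

A row qualifies with probability $\epsilon^{N-1}$, and the reference rates are at most $t^3+1$. Hence $-\log\Pi(A)\le CdN^2\log t$.

The tree has at most $t^2$ edges, so $\alpha'\ge(1-\epsilon)^{t^2}\tilde\alpha$ on $A$. Each reference birth is altered with probability at most $t^2\epsilon$, so

$$|\alpha'|\le|\tilde\alpha|+(t^3+1)t^2\epsilon+2t^2N\epsilon\le|\tilde\alpha|+C.$$

Moving within $A$ thus raises the divergence by at most $C$. Eq. (6) gives the bound $Cd(\delta t\log t+\delta^{-2}\log^3t)\le Cd\,t^{2/3}\log^2t$. ∎

## 7 Lower bounds

**Theorem 3.** *For every $d\ge2$ and all large $n$ there is a tree of depth $d$, with at most $n$ documents, on which every distribution $Q$ satisfies*

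$$\sup_\theta\mathrm{KL}(P_\theta\|Q)\ge\begin{cases}c\,n^{1/2}/\log^3n,&d=2,\\ c\,n^{2/3}/\log^5n,&d\ge3.\end{cases}$$

*The supremum is over monotone hierarchies with $\gamma\le1$. If the kernel is required only to preserve the mean, the bound for $d=2$ becomes $cn/\log^6n$.*

The expected number of tokens is at most $n$. Hence neither exponent in Theorem 1 can be lowered, nor can the exponent in Theorem 2 when $d\ge3$.

*Proof.* We construct a finite set $\Theta$ of hierarchies whose members can be identified from the corpus with probability at least $1/2$. Fano's inequality then gives the lower bound $\frac12\log|\Theta|-\log2$.

A finite stochastically increasing sequence of distinct laws has strictly increasing means. It defines a monotone kernel: index each law by its mean, add $\delta_0$ and $\delta_1$, and interpolate linearly.

*An ordered alphabet.* Let $B=\lceil4\log n\rceil$, and give every node of level $1$ exactly $m=2(B+1)^3$ documents. Weights at this level will be multiples of $1/(B+1)$. By Hoeffding's inequality, rounding the observed frequency recovers such a weight except with probability $e^{-B}$.

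Take distinct nonempty sets $A_1,\dots,A_h\subset\{1,\dots,B\}$, and give every node of level $2$ exactly $J\ge hB^2$ children. Let $\pi_i$ have:

- mass $B/J$ at $r/(B+1)$ for each $r\in A_i$;
- mass $(i-1)B^2/J$ at $1$;
- its remaining mass at $0$.

Then $\pi_i((0,1])\le\pi_{i+1}(\{1\})$, so these laws increase, whatever the sets are. Use them to define $K_2$, and let $b_i\le hB^2/J$ be their means. The $J$ children miss a given atom of mass $B/J$ with probability at most $e^{-B}$. If no such atom is missed and no weight is misread, a node of weight $b_i$ reveals $A_i$.

*Depth two.* Take $J=\lfloor n/m\rfloor$, $h=\lfloor(J/B^3)^{1/2}\rfloor$ and $\nu=B\sum_i\delta_{b_i}$. Then $\gamma\le h^2B^3/J\le1$. Let $\Theta$ range over all families $\{A_1,\dots,A_h\}$, each listed in a fixed order. There are at least $2^h$ of them, and $h\ge c\sqrt n/\log^3n$.

The corpus reveals the family unless some $b_i$ has no feature, an atom is missed, or a weight is misread. The expected number of these failures is at most $Cn^2e^{-B}$, which tends to zero.

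*Depth three.* Take $h=4k+1$ and $J=hB^2$, and fix the sets $A_i$. Give the root $J'=k^2B^2$ children. We can keep the number $J'Jm$ of documents below $n$ with $k\ge cn^{1/3}/\log^{7/3}n$.

Let $\Theta$ be indexed by the $k\times k$ binary matrices $(\varepsilon_{ir})$. For $i\le k$, let $\pi_i'$ have mass $B/J'$ at each of the $k$ distinct weights

$$b_{\,2(i+r)+\varepsilon_{ir}},\qquad r=1,\dots,k,$$

and its remaining mass at $0$. For each $r$ the index increases strictly with $i$. These laws therefore define a monotone kernel $K_3$. Let $\nu$ put mass $B$ at each of their means, so that $\gamma\le k^2B^2/J'=1$.

The expected number of failures is again at most $Cn^2e^{-B}$. If there are none, a feature of type $i$ reveals its set of $k$ indices. The smallest index determines $i$, and the parities determine row $i$ of the matrix. Since $\log|\Theta|=k^2\log2$, the bound follows. For $d>3$, add nodes with one child above the root, with kernel $K(b,\cdot)=\delta_b$.

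*Without monotonicity.* In the construction for depth two, replace the masses at $1$ by very small masses, chosen so that the means are distinct and at most $B^2/J$. We may then take $h=\lfloor J/B^3\rfloor\ge cn/\log^6n$, and the rest of the argument is unchanged. ∎

## 8 Application to document classification

Suppose that $n\ge d$ documents arrive one at a time. Each has a label specifying its path of topics and subtopics. The labels are independent draws from a known distribution on a countable set of paths. Given the labels, the features come from an unknown monotone hierarchy with $\int b\,d\nu\le\gamma$, where $\gamma\ge1$. A classifier sees the features of the new document and all earlier documents with their labels.

**Corollary.** *Classify each document by its most probable label under $\Pi$. Averaged over the $n$ documents, the probability of error exceeds that of the Bayes classifier that knows the hierarchy by at most*

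$$C\,d^{1/2}\gamma^{1/3}\,n^{-1/6}\log(\gamma n).$$

*Proof.* Since $\Pi$ does not depend on the tree, we may apply Theorem 2 conditionally on the labels. This bounds the divergence between the two joint laws of labels and features. Let $D_i$ be the expected divergence between the two conditional laws of the $i$th label, given what the classifier has seen. By the chain rule, $\sum_iD_i$ satisfies the same bound.

The excess error at step $i$ is at most the expected $\ell^1$ distance between these conditional laws. By Pinsker's inequality it is at most $\sqrt{2D_i}$. Averaging over $i$ and applying Jensen's inequality gives the result. ∎

The bound depends on neither the number of topics nor their relative sizes. It applies even when most topics have only a few documents, the situation that motivated the hierarchy in [19].

## 9 Conclusions

We have shown that hierarchical sharing of features does not require a parametric family. If each level preserves order, one predictor competes on every corpus with every choice of Lévy measure and kernels. In the worst case over trees, the cost has exponent $1/2$ at depth two and $2/3$ at every greater depth. Without the order it is nearly linear already at depth two.

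Several questions remain. The guarantee for every corpus is proved for a predictor built for a given tree, whereas the guarantee for the finite-state buffet holds in expectation under a monotone hierarchy. We do not know whether one prior achieves both. The logarithmic factors are not matched, and kernels that vary freely within a level are not covered. Finally, we have no efficient algorithm for either predictor.

## 10 Appendix

### 10.1 Continuous kernels

Replace $K_\ell$ by its linear interpolation on a uniform grid of mesh $h$. The new kernel is monotone and continuous in total variation. Under it, each child of a node with weight $b$ uses in place of $b$ a random adjacent grid point $\tilde b$ with mean $b$. Thus $E|\tilde b-b|\le\min(h,2b)$.

Let $\nu_\ell$ be the intensity of weights at a node of level $\ell$. By the coupling of Sec. 2, the change in $\alpha$ has $\ell^1$ norm at most

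$$2n\int\min(h,2b)\,\nu_\ell(db).$$

Since $\int b\,d\nu_\ell=\gamma$, this tends to zero with $h$ by dominated convergence. Treating the levels in turn, we approximate $\alpha$, and hence $P_\theta(X)$, arbitrarily well by continuous hierarchies.

### 10.2 Linear regret of the beta family

Take $n$ topics with one document each. Consider the corpus in which every document has one feature of its own and one feature shared by all. The Lévy measure $\delta_1+\epsilon^{-1}\delta_\epsilon$ gives it probability tending to $e^{-n-1}$ as $\epsilon\to0$.

Under a hierarchical beta process with root concentration $c$, let $\alpha_1$ and $\alpha_n$ be the intensities of a singleton and of the full column. Then

$$|\alpha|=\sum_{i=0}^{n-1}\frac{\gamma c}{c+i},\qquad\alpha_1=\frac{\gamma c}{c+n-1},\qquad\alpha_n=\gamma\prod_{i=1}^{n-1}\frac i{c+i}.$$

Maximizing over $\gamma$ shows that the corpus has probability at most

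$$(n+1)e^{-n}\Big(\frac{n\alpha_1}{|\alpha|}\Big)^n\frac{\alpha_n}{|\alpha|}.$$

Both fractions are at most $1$. If $c\ge n$, the second is at most $2^{1-n}$. If $c\le n$, the first is at most $1/(2\log2)+o(1)<1$. Every choice of parameters therefore has regret at least a constant times the number $2n$ of tokens.

## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Tight bounds for universal compression of large alphabets. In *IEEE International Symposium on Information Theory*, 2013.

[2] A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, 1999.

[3] N. Cannella, A. Teh, Y. Han, and Y. Polyanskiy. Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136, 2026.

[4] M. Catalano and H. Lavenant. Hierarchical integral probability metrics: a distance on random probability measures with low sample complexity. arXiv:2402.00423, 2024.

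[5] N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43, 2001.

[6] D. J. Daley. Stochastically monotone Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 10, 1968.

[7] F. Gao and J. A. Wellner. Entropy estimate for high-dimensional monotonic functions. *Journal of Multivariate Analysis*, 98, 2007.

[8] T. Griffiths and Z. Ghahramani. Infinite latent feature models and the Indian buffet process. In *Advances in Neural Information Processing Systems 18*, 2005.

[9] Y. Han, J. Jiao, and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *Conference on Learning Theory*, 2018.

[10] Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

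[11] L. F. James, J. Lee, and A. Pandey. Bayesian analysis of generalized hierarchical Indian buffet processes for within and across group sharing of latent features. arXiv:2304.05244, 2023.

[12] A. Mösching and L. Dümbgen. Monotone least squares and isotonic quantiles. *Electronic Journal of Statistics*, 14, 2020.

[13] A. Orlitsky, N. P. Santhanam, and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Transactions on Information Theory*, 50, 2004.

[14] A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. In *Advances in Neural Information Processing Systems 28*, 2015.

[15] D. M. Roy. The continuum-of-urns scheme, generalized beta and Indian buffet processes, and hierarchies thereof. arXiv:1501.00208.

[16] N. P. Santhanam, A. D. Sarwate, and J. O. Woo. Redundancy of exchangeable estimators. arXiv:1407.5383, 2014.

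[17] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

[18] Y. W. Teh and D. Görür. Indian buffet processes with power-law behavior. In *Advances in Neural Information Processing Systems 22*, 2009.

[19] R. Thibaux and M. I. Jordan. Hierarchical beta processes and the Indian buffet process. Technical Report 719, Department of Statistics, University of California, Berkeley, 2006.
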